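# Efficient Auctions with Data-Driven Bidders and Two Ex-Post Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jehiel and Mierendorff show that when rational and data-driven bidders coexist, generically no smooth two-bidder auction is efficient, provided there are at least three ex-post values. They leave the case of two values open. We show that with two values and at least three bidders, an efficient auction exists for an open and dense set of symmetric, positive, continuously differentiable prior densities. The highest bid wins, losers pay nothing, and the price depends only on the second- and third-highest bids. The price is bounded, but it may be negative unless the lower value is large enough, and it may be discontinuous where all losing bids are zero. With three or more values, or in the continuous and little Hölder classes of exponent below one, generically no auction with bounded payments monotone in the own bid is efficient. With two bidders and two values, existence and non-existence each hold on a $C^2$-open set, and existence holds there with smooth non-negative payments.

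**Keywords:** Auctions, Efficiency, Misspecified Beliefs, Genericity

**JEL Classification Numbers:** D44, D82, D90

## 1 Introduction

With private values, the second-price auction is efficient however the bidders' signals are correlated. This requires each bidder to understand that, given her signal, the other bids say nothing about her value. A bidder who learns from records of past auctions need not understand this. The records contain bids and ex-post values but no signals, and they show that one bidder's value is correlated with the bids of the others.

Jehiel and Mierendorff (2021, 2024; henceforth JM) model bidders who take this correlation at face value. When such bidders are mixed with rational ones, JM find that for generic priors no smooth auction has an efficient equilibrium. Their theorem concerns two bidders and $K\ge3$ ex-post values. Its proof uses types that share an expected value but hold different beliefs. There are no such types when $K=2$, the only case of their model with one-dimensional signals. JM leave this case open (their Remark 1) and conjecture that their key argument extends to more bidders (their Remark 2). Numbered statements of JM refer throughout to the 2021 version.

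Our main result is that with two values and three or more bidders, efficient auctions exist for generic differentiable priors. The auction we construct adjusts the second price using the third-highest bid. A rational bidder forecasts that bid from her signal, whereas a data-driven bidder forecasts it from her possible ex-post values. An adjustment that is fair for the former can therefore be a tax or a subsidy for the latter.

The difficulty is that the data-driven forecast is an average of rational forecasts. Any adjustment that corrects a data-driven bidder must affect some rational types. We show that it can be chosen so that all of these types still prefer to bid truthfully. The resulting price is bounded, but it need not be non-negative, and it need not be continuous where all losing bids are zero.

We then study the limits of this result. An auction here awards the object to the highest bid and has bounded payments that weakly increase in the own bid. Priors are symmetric positive densities of regularity $r$, with the $C^r$ topology defined in Section 2. With $n$ bidders and a mixed population, the existence of an efficient auction depends on the environment as follows.

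| | $0\le r<1$ | $r=1,2,\dots$ |
|---|---|---|
| $K=2,\ n\ge3$ | Fails generically | **Holds on an open dense set** |
| $K=2,\ n=2$ | Fails generically | Holds on a non-empty open set; for $r\ge2$, fails on another |
| $K\ge3,\ n\ge2$ | Fails generically | Fails generically |

The second row answers JM's question within their own class, because our two-bidder auctions have smooth non-negative payments. Their theorem extends to $K=2$ in the uniform topology that they use, and it is false for $K=2$ in the $C^1$ topology.

Section 3 treats two bidders. Section 4 contains the main result, and Section 5 the generic impossibility result. Section 6 discusses what remains open.

### Related literature

The closest work is JM, whose equilibrium concept builds on Jehiel (2005). Our impossibility proof follows their plan: rational bidders force second-price payments, and data-driven bidders then bid untruthfully. The second step is their argument. For $K\ge3$, the first step also uses their idea of varying beliefs at a fixed expected value.

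Payments that exploit correlation go back to Crémer and McLean (1988). Approximating a function of the own type by expected payments is the method of McAfee and Reny (1992), whose condition is generic by Gizatulina and Hellwig (2017). Miller, Pratt, Zeckhauser and Johnson (2007) use scoring rules for approximate implementation with continuous types. We need exact incentives for two kinds of bidders, and our main construction obtains them with a price that is independent of the winner's bid. Chen, Eden and Wang (2021) study mechanism design for cursed bidders with interdependent values.

The idea that incentive compatibility for a neighborhood of beliefs forces ex-post conditions appears in Jehiel, Meyer-ter-Vehn and Moldovanu (2012) and Lopomo, Rigotti and Shannon (2021). Our argument for $r<1$ produces this effect with a single oscillating prior.

## 2 Model

**Mechanisms.** One object is sold to $n\ge2$ bidders.

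**Definition 1.** An *auction* consists of a compact interval $B$ of bids and bounded Borel functions $W_i,L_i:B^n\to\mathbb R$, each weakly increasing in $b_i$. The highest bid wins, and ties are broken uniformly. Bidder $i$ pays $W_i$ if she wins and $L_i$ if she loses.

For $n=2$, JM's smooth auction-like mechanisms are the auctions with non-negative, continuously differentiable payments, up to an increasing relabeling of one bidder's bids.

**Valuations.** Ex-post values lie in a set $V\subset[0,1]$ with $K$ elements, including $0$ and $1$. A type is a distribution $\theta\in\Theta=\Delta V$, with interim value $w(\theta)=\sum_v v\theta^v$. Given the type profile, $v_i$ has distribution $\theta_i$. We write $\Theta(w)$ for the types with interim value $w$, and we integrate over $\Theta$ with the uniform probability measure. For $K=2$ we identify $\theta$ with $w(\theta)\in[0,1]$.

A *prior* is a symmetric, continuous, strictly positive density $f$ on $\Theta^n$. For $r\in[0,1)\cup\{1,2,\dots\}$, let $\mathcal F^r$ be the set of priors in the closure of the polynomials under the $C^r$ norm, endowed with that norm. For integer $r$ these are all $C^r$ priors. For $0<r<1$ the norm is the Hölder norm, and the closure is the little Hölder space.

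Each $\mathcal F^r$ is a Baire space in which polynomial priors are dense. A property is *generic* if it holds on a countable intersection of open dense sets. A continuous quadratic functional that does not vanish identically on $\mathcal F^r$ is non-zero on an open dense set, as one sees by restricting it to line segments.

**Rational and Misspecified Bidders.** Independently of everything else, each bidder is rational with probability $\lambda\in(0,1)$ and otherwise misspecified, that is, data-driven. Let $y\in Y=\Theta^{n-1}$ denote the opponents' types, and define

$$f_\theta(y)=f(\theta,y),\qquad h_v(y)=\frac{\int\theta^vf(\theta,y)\,d\theta}{E[\theta_1^v]},\qquad g_\theta=\sum_v\theta^vh_v .$$

A rational type $\theta$ has a belief about $y$ proportional to $f_\theta$, and she knows that values are private. A misspecified type uses the distribution of opposing bids conditional on her ex-post value. She therefore evaluates bids as if $(v_i,y)$ had density $\theta^vh_v(y)$.

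**Equilibrium.** A Data-Driven Equilibrium is a profile of measurable pure strategies in which every type of either sophistication maximizes her perceived payoff. It is *efficient* if a bidder with the highest interim value wins with probability one. Our impossibility results do not use participation constraints, and our constructions satisfy them.

**Lemma 1.** *In an efficient equilibrium of an auction, there is a strictly increasing $\beta:(0,1)\to B$ such that each bidder, of either sophistication, bids $\beta(w(\theta))$ at almost every $\theta$. Moreover, there is a set $G\subset(0,1)$ of full measure such that, for $w\in G$, the bid $\beta(w)$ is optimal for bidder 1 at every $\theta\in\Theta(w)$ and either sophistication.*

Proofs not given in the text are in Appendix A.

Let $\bar y=\max_jw(y_j)$ and $\langle\varphi,\psi\rangle=\int_Y\varphi\psi$. Let $P_b(y)$ be bidder 1's payment when she bids $\beta(b)$ and the others follow $\beta$. Up to a positive factor, her payoffs are

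$$U^{\rm rat}(b,\theta)=w(\theta)\int_{\bar y<b}f_\theta-\langle P_b,f_\theta\rangle,\qquad U^{\rm mis}(b,\theta)=\sum_vv\theta^v\int_{\bar y<b}h_v-\langle P_b,g_\theta\rangle. \tag{1}$$

In our constructions $B=[0,1]$ and $\beta$ is the identity.

## 3 Two Bidders

In this section $n=K=2$. We begin with a sufficient condition for efficiency in JM's class.

**Proposition 1.** *Let $f\in\mathcal F^1$ satisfy $|\partial_1\log f|<1/2$. Suppose that for every $t\in[0,1]$ the function*

$$d_t(y)=f(t,t)\,g_t(y)-h_1(t)\,f(t,y)$$

*takes both signs. Then there is an auction with non-negative, continuously differentiable payments in which truthful bidding is an equilibrium for every $\lambda$, and every type obtains a non-negative payoff.*

By compactness, these hypotheses define an open subset of $\mathcal F^1$. The next example shows that it is non-empty.

**Example 1.** Let $S(x)=\cos2\pi x-\cos4\pi x$ and $f=1+\varepsilon S(\theta_1-\theta_2)$, where $0<\varepsilon\le1/50$. Then $|\partial_1\log f|\le6\pi\varepsilon/(1-2\varepsilon)<1/2$. Integration gives $h_1=1+\varepsilon s$ and $h_0=1-\varepsilon s$, where

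$$s(y)=-\frac{\sin2\pi y}{\pi}+\frac{\sin4\pi y}{2\pi},\qquad |s|<\tfrac12 .$$

Hence

$$d_t(y)/\varepsilon=(2t-1)s(y)-s(t)-h_1(t)S(t-y).$$

The first two terms sum to less than one in absolute value. Since $h_1\ge0.99$ and $S(t-\cdot)$ attains both $9/8$ and $-2$, Proposition 1 applies. The types have covariance $3\varepsilon/(16\pi^2)>0$, so truthful bidding is not an equilibrium of the second-price auction (JM, Proposition 1).

For other priors, monotone payments cannot make the required correction.

**Proposition 2.** *Suppose that for some $t\in(0,1)$ we have $h_1(t)<h_0(t)$, and $y=t$ minimizes $g_t(y)/f(t,y)$. Then no auction has an efficient equilibrium.*

**Example 2.** Let $f=1+\frac12\cos2\pi(\theta_1-\theta_2)$. Then $g_t(y)=1+(1-2t)\sin(2\pi y)/(2\pi)$, so $h_1(1/4)<h_0(1/4)$. Moreover,

$$\frac{g_{1/4}(y)}{f(1/4,y)}=\frac{1+\sin(2\pi y)/(4\pi)}{1+\sin(2\pi y)/2}$$

has its unique minimum at $y=1/4$, with positive second derivative. Thus Proposition 2 applies.

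It also applies to all $C^2$-nearby priors. For the prior above, the derivative of $\log(g_t/f_t)$ at $y=t$ is $(1-2t)\cos(2\pi t)/g_t(t)$, which changes sign at $1/4$. A nearby prior therefore has some $t$ near $1/4$ at which $y=t$ is a critical point of the ratio. The ratio remains strictly convex near $1/4$ and larger elsewhere, so this point is its global minimum.

## 4 Three or More Bidders

We keep $K=2$ and let $n\ge3$.

**Definition 2.** An *adjusted second-price auction* is given by a continuous function $c:[0,1]^2\to\mathbb R$. Bids lie in $[0,1]$ and losers pay nothing. The winner pays $c(t,u)$, where $t$ is the second-highest bid and $tu$ is the third-highest bid. We set $u=0$ if $t=0$.

The price depends only on the opponents' bids, so this is an auction in the sense of Definition 1.

**Theorem 1.** *Let $K=2$, $n\ge3$ and $r\in\{1,2,\dots\}$. For every prior in an open and dense subset of $\mathcal F^r$, there is an adjusted second-price auction with the following property. If the others bid their types, then bidding her type is the unique best reply of every rational and every misspecified bidder, and it gives her a non-negative payoff. In particular, the same auction has an efficient equilibrium for every $\lambda$.*

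**Remark 1 (Prices).** The price may be negative. If the ex-post values are $a$ and $a+1$, the price $a+c$ gives the same payoffs, and it is non-negative once $a\ge-\min c$. As a function of the losing bids, the price is continuous except possibly where they are all zero.

**Remark 2 (Affiliation).** The priors with $\partial_1\partial_2\log f>0$ form an open subset of $\mathcal F^2$. The conclusion therefore holds for an open and dense set of these strictly affiliated priors.

### 4.1 Proof of Theorem 1

**Incentives at a Tie.** Let $\nu$ be the probability measure on $[0,1]$ with density $(n-2)u^{n-3}$, and put

$$k(\theta,t,u)=\int_{[0,1]^{n-3}}f(\theta,t,tu,tux)\,dx .$$

For $n=3$ this is $f(\theta,t,tu)$. By symmetry and a change of variables, the own type $\theta$ and the statistics $(t,u)$ of the opponents' types have joint distribution

$$(n-1)\,t^{n-2}k(\theta,t,u)\,d\theta\,dt\,d\nu(u). \tag{2}$$

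We construct the price schedule $p=c(t,\cdot)\in C[0,1]$ for each $t$ separately. Define

$$(T_tp)(\theta)=\int p(u)k(\theta,t,u)\,d\nu(u),\qquad A_t=T_t1,\qquad R(\theta)=\theta A_t(\theta)-(T_tp)(\theta).$$

Up to a positive factor, $R(\theta)$ is a rational type's gain from winning against a highest opposing bid of $t$. With $\mu=E[\theta_1]$, let

$$Q_t=\int_0^1\theta(1-\theta)A_t\,d\theta,\qquad \omega_t(\theta)=\frac{t\theta}{\mu}+\frac{(1-t)(1-\theta)}{1-\mu},\qquad \kappa_t=\frac{(\mu-t)Q_t}{\mu(1-\mu)} .$$

We call $p$ *admissible* at $(f,t)$ if:

- (i) $R(t)=0$;
- (ii) $\int_0^1\omega_tR\,d\theta=\kappa_t$;
- (iii) $R(\theta)/(\theta-t)>0$ for all $\theta\in[0,1]$, where the quotient means $R'(t)$ at $\theta=t$.

For fixed $(f,t)$, the admissible schedules form a convex set. The next lemma shows that, given the rational constraints, the single equation (ii) covers all constraints of the misspecified types.

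**Lemma 2.** *If $c$ is continuous and $c(t,\cdot)$ is admissible at $(f,t)$ for every $t$, then the auction has the property in Theorem 1.*

**Local Solutions.** Call $(f,t)$ *solvable* if, on some neighborhood of it in $\mathcal F^1\times[0,1]$, admissible schedules can be chosen as a continuous map into $C[0,1]$.

For $0<t<1$, conditions (i) and (iii) leave the integral in (ii) unrestricted, because gains above $t$ and losses below $t$ can be scaled separately. Solvability then requires only that prices can generate enough functions $R$.

**Lemma 3.** *If $t\in(0,1]$ and $T_t$ has dense range in $C^1[0,1]$, then $(f,t)$ is solvable.*

At $t=0$ the operator $T_t$ has rank one, and the two kinds of bidders agree on the distribution of $u$. However, the required correction also vanishes as $t\to0$. The price stays bounded if the disagreement vanishes only to first order. This is ensured by $\chi(f)\ne0$, where

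$$\chi(f)=\int_0^1(1-\theta)\big[f(0,\mathbf 0)\,\partial_2f(\theta,\mathbf 0)-f(\theta,\mathbf 0)\,\partial_2f(0,\mathbf 0)\big]\,d\theta$$

and $\mathbf 0$ is the profile in which all opponents have type zero.

**Lemma 4.** *If $\chi(f)\ne0$, then $(f,0)$ is solvable.*

**Genericity.** The hypotheses of both lemmas hold generically, for all $t$ at once.

**Lemma 5.** *Let $r\ge1$. For generic $f\in\mathcal F^r$, we have $\chi(f)\ne0$, and $T_t$ has dense range in $C^1[0,1]$ for every $t\in(0,1]$.*

**Construction of the Auction.** Take $f$ as in Lemma 5. By Lemmas 3 and 4, $(f,t)$ is solvable for every $t\in[0,1]$. Compactness gives a $C^1$-neighborhood $\mathcal U$ of $f$, a finite open cover $(J_j)$ of $[0,1]$, and continuous admissible selections $p_j$ on $\mathcal U\times J_j$.

Let $(\psi_j)$ be a continuous partition of unity subordinate to this cover. For $\tilde f\in\mathcal U$, set

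$$c(t,\cdot)=\sum_j\psi_j(t)\,p_j(\tilde f,t).$$

This function is continuous, and by convexity it is admissible at every $(\tilde f,t)$. Lemma 2 therefore applies throughout $\mathcal U$. Since the priors in Lemma 5 are dense in $\mathcal F^r$, the union of the sets $\mathcal U\cap\mathcal F^r$ is open and dense. ∎

## 5 Generic Inefficiency

Theorem 1 extends neither to more values nor to less regular priors, even among all auctions in Definition 1.

**Theorem 2.** *Let $n\ge2$. Suppose that $K=2$ and $r<1$, or that $K\ge3$ and $r$ is arbitrary. Then for generic $f\in\mathcal F^r$, no auction has an efficient equilibrium for any $\lambda\in(0,1)$.*

**Remark 3 (Density).** For $K=2$, $n\ge3$ and $r<1$, the priors that admit an efficient auction form a meager set. By Theorem 1 this set is nevertheless dense. Hence "generic" in Theorem 2 cannot be replaced by "open and dense."

### 5.1 Proof of Theorem 2

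**Departures from the Second Price.** Fix an efficient equilibrium of an auction with $|W_1|,|L_1|\le M$. Define

$$Z_b(y)=P_b(y)-\bar y\,\mathbf 1\{\bar y<b\},\qquad \Lambda(b)=\int_Y\big[W_1+L_1+(2M+1)\mathbf 1\{\bar y<b\}\big]\,dy,$$

where $W_1$ and $L_1$ are evaluated at the bids $\beta(b)$ and $\beta(w(y_j))$. The function $\Lambda$ is non-decreasing, with total increase at most $6M+1$. For $b<b'$, distinguishing the cases $\bar y<b$, $b<\bar y<b'$ and $\bar y>b'$ gives

$$\|Z_{b'}-Z_b\|_1\le\Lambda(b')-\Lambda(b). \tag{3}$$

By (1), for $w\in G$, $\theta\in\Theta(w)$ and $b\in(0,1)$,

$$\langle Z_w-Z_b,f_\theta\rangle\le\int_{\bar y\text{ between }b\text{ and }w}|w-\bar y|\,f_\theta\le C_0\|f\|_\infty(w-b)^2. \tag{4}$$

Here $C_0$ bounds the density of $\bar y$ under the uniform measure on $Y$.

We say that the equilibrium has *second-price payments* if $b\mapsto\langle Z_b,\varphi\rangle$ is almost everywhere constant for every symmetric polynomial $\varphi$ on $Y$. In that case, after averaging over the orderings of her opponents, bidder 1 pays the second-price payment plus a term independent of her bid.

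**Rational Bidders.** The constraints (3) and (4) generically leave no other possibility.

**Lemma 6.** *If $K=2$ and $r<1$, then for generic $f\in\mathcal F^r$ every efficient equilibrium of every auction has second-price payments.*

**Lemma 7.** *The same holds for $K\ge3$ and every $r$.*

For $r=0$, these lemmas establish the conjecture in JM's Remark 2 in this sense.

**Misspecified Bidders.** The last step adapts JM's Lemma 6.

**Lemma 8.** *If an efficient equilibrium has second-price payments, then*

$$E[\theta_1^1\bar y]\,E[\theta_1^0]-E[\theta_1^0\bar y]\,E[\theta_1^1]=0. \tag{5}$$

The left side of (5) is a continuous quadratic functional of $f$. Consider polynomial priors that concentrate with equal weights near two profiles, one where all bidders are sure of value 0 and one where all are sure of value 1. Along such priors the functional tends to $1/4$. Hence (5) fails on an open dense set, and Lemmas 6–8 prove the theorem. ∎

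## 6 Discussion

The two cases of Theorem 2 have different sources. With three or more values, beliefs vary among bidders who must submit the same bid, and smoothness of the prior does not help. With two values, our argument requires beliefs to change arbitrarily faster than values. Theorem 1 shows that once differentiability excludes this, a third bid generically suffices to correct the data-driven bidders.

The designer in Theorem 1 must know $f$ and the way data-driven bidders form beliefs, though not their share. We do not claim that the efficient equilibrium is unique, and we have no bound on prices that is uniform over priors. For $n=K=2$ and $r=1$, we do not know whether non-existence of an efficient auction in the sense of Definition 1 holds on an open set.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

Fix $i\ne j$. For almost all pairs of types and sophistications with $w_i>w_j$, we must have $b_i>b_j$. Otherwise, since the remaining bidders have values below $w_i$ with positive probability, efficiency fails.

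For $w\in(0,1)$, let $u_i(w)$ be the essential supremum of $b_i$ on $\{w_i<w\}$, and let $l_i(w)$ be its essential infimum on $\{w_i>w\}$. These functions are non-decreasing, and

$$u_j(w)\le l_i(w)\le u_i(w')\qquad(i\ne j,\ w<w').$$

They therefore all coincide outside the countable set where one of them jumps. Put $\beta=u_1$. Almost surely, $l_i(q)\le b_i\le u_i(q')$ for all rational $q<w_i<q'$ in $(0,1)$, so $b_i=\beta(w_i)$. By the first paragraph, $\beta$ is not constant on any interval.

By Fubini's theorem, for almost every $w$ the bid $\beta(w)$ is optimal at almost every point of $\Theta(w)$, for both sophistications. Payoffs are continuous in $\theta$, so it is optimal on all of $\Theta(w)$. ∎

### A.2 Proof of Proposition 1

The function $\tau\mapsto\int d_te^{\tau d_t}dy$ has a positive derivative and takes both signs. Its unique zero $\tau(t)$ is continuously differentiable by the implicit function theorem. Define

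$$m_t(y)=\frac{f(t,t)\,e^{\tau(t)d_t(y)}}{\langle e^{\tau(t)d_t},f_t\rangle}>0 .$$

Then $\langle m_t,f_t\rangle=f(t,t)$. Since $\langle m_t,d_t\rangle=0$, we also have $\langle m_t,g_t\rangle=h_1(t)$. Set

$$W_i(b_i,b_j)=L_i(b_i,b_j)=\int_0^{b_i}t\,m_t(b_j)\,dt .$$

These payments are non-negative, continuously differentiable and increasing in $b_i$.

Against truthful bidding, $\partial_bU^{\rm rat}=\theta f(\theta,b)-b\langle m_b,f_\theta\rangle$. The ratio $\theta f(\theta,b)/\langle m_b,f_\theta\rangle$ equals $b$ at $\theta=b$. Its logarithmic derivative in $\theta>0$ exceeds $1/\theta-1\ge0$. Hence $\partial_bU^{\rm rat}$ has the sign of $\theta-b$.

Next, $\partial_bU^{\rm mis}=\theta h_1(b)-b\langle m_b,g_\theta\rangle$ is affine in $\theta$. For $b>0$ it vanishes at $\theta=b$ and is negative at $\theta=0$. It therefore also has the sign of $\theta-b$.

Truthful bidding is thus optimal for both kinds of bidders. Payoffs are non-negative because a zero bid yields zero. ∎

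### A.3 Proof of Proposition 2

Suppose there is an efficient equilibrium, with payments bounded by $M$. Take $\theta<t<\theta'$ in $G$ and let $\ell=\theta'-\theta\to0$. The function $X=P_{\theta'}-P_\theta$ is non-negative outside $[\theta,\theta']$ and at least $-2M$ inside. The constraints of the rational type $\theta$ and the misspecified type $\theta'$ give

$$\langle X,f_\theta\rangle\ge\ell\,tf(t,t)+o(\ell),\qquad \langle X,g_{\theta'}\rangle\le\ell\,th_1(t)+o(\ell).$$

The negative part of $X$ has integral $O(\ell)$, and $g_{\theta'}$ is bounded away from zero. The second inequality therefore implies $\|X\|_1=O(\ell)$. We may thus replace $f_\theta$ and $g_{\theta'}$ by $f_t$ and $g_t$, with error $o(\ell)$. With $\rho=g_t(t)/f(t,t)$, we obtain

$$\langle X,g_t-\rho f_t\rangle\le\ell\,t(1-t)\big(h_1(t)-h_0(t)\big)+o(\ell).$$

The function $g_t-\rho f_t$ is continuous, non-negative and zero at $t$. The left side is therefore at least $-2M\int_\theta^{\theta'}(g_t-\rho f_t)=o(\ell)$. This contradicts $h_1(t)<h_0(t)$. ∎

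### A.4 Proof of Lemma 2

Write $R_t$ for the function $R$ associated with $p=c(t,\cdot)$. By (2), a rational type's payoff from bidding $b$ is a positive multiple of $\int_0^bt^{n-2}R_t(\theta)\,dt$. By (i) and (iii), $R_t(\theta)$ has the sign of $\theta-t$.

A misspecified type's payoff is $(n-1)\int_0^bt^{n-2}[\theta a_1-(1-\theta)a_0]\,dt$, where

$$a_1=\frac1\mu\int_0^1x\,(A_t-T_tp)(x)\,dx=\frac{Q_t+\int xR_t(x)\,dx}{\mu},$$

$$a_0=\frac1{1-\mu}\int_0^1(1-x)(T_tp)(x)\,dx=\frac{Q_t-\int(1-x)R_t(x)\,dx}{1-\mu}.$$

These formulas hold for any schedule $p$, and they imply

$$ta_1-(1-t)a_0=\int\omega_tR_t-\kappa_t. \tag{6}$$

By (ii), $a_1=\gamma(1-t)$ and $a_0=\gamma t$, where $\gamma=a_0+a_1$. Moreover,

$$\gamma\big[\mu(1-t)^2+(1-\mu)t^2\big]=(1-t)\mu a_1+t(1-\mu)a_0=Q_t+\int(x-t)R_t(x)\,dx>0 .$$

Hence $\gamma>0$, and $\theta a_1-(1-\theta)a_0=\gamma(\theta-t)$.

Both payoffs are thus zero at $b=0$, strictly increasing up to $b=\theta$, and strictly decreasing afterwards. ∎

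### A.5 Proof of Lemma 3

We first find a smooth $\rho>0$ such that $R^*=(\theta-t)\rho$ satisfies (ii). The attainable values of $\int(\theta-t)\omega_t\rho$ form a convex cone. If $t<1$, the function $(\theta-t)\omega_t$ takes both signs, so this cone is $\mathbb R$. If $t=1$, the cone is $(-\infty,0)$, which contains $\kappa_1$.

The continuous linear map $\mathcal L:X\mapsto(X(t),\int\omega_tX)$ sends $C^1[0,1]$ onto $\mathbb R^2$. It therefore sends the dense range of $T_t$ onto $\mathbb R^2$. Choose $p_1,p_2$ such that $\mathcal LT_tp_1$ and $\mathcal LT_tp_2$ are the unit vectors.

Now choose a schedule whose function $R$ is close to $R^*$ in $C^1$. Add multiples of $p_1$ and $p_2$ so that (i) and (ii) hold exactly, and call the result $p_0$. These multiples tend to zero with the approximation error. Given (i), we have

$$\frac{R(\theta)}{\theta-t}=\int_0^1R'\big(t+s(\theta-t)\big)\,ds. \tag{7}$$

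Hence $p_0$ also satisfies (iii) if the approximation is close enough.

For each fixed $p$, the function $T_tp\in C^1[0,1]$ depends continuously on $(f,t)$, as do $\omega_t$ and $\kappa_t$. At nearby pairs, conditions (i) and (ii) for $p_0+x_1p_1+x_2p_2$ thus form an invertible linear system in $(x_1,x_2)$. Its solution is continuous and vanishes at the original pair. By (7), condition (iii) persists on a neighborhood. ∎

### A.6 Proof of Lemma 4

Let

$$e(\theta,t)=\frac{\int u\,k(\theta,t,u)\,d\nu(u)}{A_t(\theta)} .$$

This function belongs to $C^1([0,1]^2)$ and depends continuously on $f\in\mathcal F^1$. Since $k(\theta,0,u)=f(\theta,\mathbf 0)$, the function $e(\cdot,0)$ is constant.

Consider the schedule $p(u)=t+\xi\,(u-e(t,t))$. It gives

$$R(\theta)=A_t(\theta)\big[\theta-t-\xi\,(e(\theta,t)-e(t,t))\big],$$

so (i) holds. Applying (6) to the constant schedule $t$ yields

$$\int\omega_tA_t(\theta)(\theta-t)\,d\theta-\kappa_t=t\,\Gamma(f,t),\qquad \Gamma(f,t)=\frac{1-t}{\mu(1-\mu)}\int(\theta-\mu)A_t\,d\theta .$$

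Since $e(\cdot,0)$ is constant, we also have $\int\omega_tA_t\,(e(\theta,t)-e(t,t))\,d\theta=t\,\Delta(f,t)$, where

$$\Delta(f,t)=\int_0^1\omega_t(\theta)A_t(\theta)\int_0^1\big[\partial_2e(\theta,st)-\partial_2e(t,st)\big]\,ds\,d\theta .$$

Both $\Gamma$ and $\Delta$ are continuous on $\mathcal F^1\times[0,1]$. Condition (ii) holds if $\xi=\Gamma/\Delta$.

It remains to evaluate $\Delta$ at $t=0$. By symmetry of $f$,

$$\partial_tk(\theta,0,u)=\Big(1+\frac{n-1}2u\Big)\partial_2f(\theta,\mathbf 0),\qquad\text{so}\qquad \partial_2e(\theta,0)=\frac{n-1}{2}\operatorname{Var}_\nu(u)\,\frac{\partial_2f(\theta,\mathbf 0)}{f(\theta,\mathbf 0)} .$$

It follows that

$$\Delta(f,0)=\frac{(n-1)\operatorname{Var}_\nu(u)}{2(1-\mu)f(0,\mathbf 0)}\,\chi(f)\ne0 .$$

Thus $\xi=\Gamma/\Delta$ is continuous and bounded near $(f,0)$. Finally,

$$\frac{R(\theta)}{\theta-t}\ge A_t(\theta)\Big(1-|\xi|\max_x|\partial_1e(x,t)|\Big).$$

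The right side is positive near $(f,0)$ because $\partial_1e(\cdot,0)=0$. This proves (iii). ∎

### A.7 Proof of Lemma 5

The functional $\chi$ is continuous and quadratic, and it is positive at $f\propto1+\sum_{i<l}\theta_i\theta_l$. It is therefore non-zero on an open dense set.

For integers $j\ge0$ and $m\ge2$, let $\mathcal U_{j,m}$ consist of the priors for which, at every $t\in[1/m,1]$, the monomial $\theta^j$ has $C^1$-distance less than $1/m$ from the range of $T_t$. An approximating schedule remains one under small changes of $(f,t)$. By compactness, $\mathcal U_{j,m}$ is open.

To prove density, take a polynomial prior $f^0$ and an integer $D>\max\{j,\deg f^0\}$. For $\varepsilon>0$, let

$$f\ \propto\ f^0+\varepsilon\sum_{i<l}(\theta_i\theta_l)^j\prod_{q\ne i,l}\theta_q^D .$$

These priors converge to $f^0$ as $\varepsilon\to0$. The function $k(\theta,t,u)$ is a polynomial in $u$ of degree $D(n-2)$. Only the term with $\{i,l\}=\{1,2\}$ attains this degree, and its coefficient is a positive constant times $t^{j+D(n-2)}\theta^j$.

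Let $p$ be the orthogonal polynomial of degree $D(n-2)$ for $\nu$. For every $t>0$, the function $T_tp$ is a non-zero multiple of $\theta^j$. Hence $f\in\mathcal U_{j,m}$.

For a prior in every $\mathcal U_{j,m}$ and any $t>0$, the closure of the range of $T_t$ contains all polynomials. It therefore equals $C^1[0,1]$. ∎

### A.8 Proof of Lemma 6

Let $\Phi$ be a countable basis of the symmetric polynomials on $Y$, scaled to have sup norm at most one. Fix $\varphi\in\Phi$, a bound $M$ and $\delta>0$, and write $\zeta(b)=\langle Z_b,\varphi\rangle$. We show that on an open dense set of priors, every efficient equilibrium with payments bounded by $M$ satisfies

$$\inf_{a\in\mathbb R}\int_0^1|\zeta(b)-a|\,db\le\delta. \tag{8}$$

A countable intersection over $\varphi$, $M$ and $\delta$ then proves the lemma.

**Step 1: An oscillating prior.** Take a polynomial prior $f^0$ and $\gamma\in(r,1)$. Let $\sigma$ be a smooth function with period one and mean zero that equals $1$ on some interval and $-1$ on another. For an integer $N$, put $\eta=N^{-\gamma}$ and

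$$f^N=f^0+\eta\sum_i\sigma(N\theta_i)\varphi(\theta_{-i}).$$

For large $N$ this is a prior, and $\|f^N-f^0\|_{C^r}=O(N^{r-\gamma})\to0$. It thus suffices to prove (8), for large $N$, at every prior $f$ with $\|f-f^N\|_\infty<1/N$.

Below, $C$ denotes constants that depend only on $n,f^0,\varphi,\sigma$ and $M$. Put $m=\lceil N^{(1-\gamma)/2}\rceil$ and $\ell=(m+1)/N$. Take $\theta<\theta'$ in $G$ with $\theta'-\theta\le\ell$. Adding their constraints (4) gives

$$\langle Z_{\theta'}-Z_\theta,\ f_{\theta'}-f_\theta\rangle\le C\ell^2 .$$

The function $f_{\theta'}-f_\theta$ differs from $\eta(\sigma(N\theta')-\sigma(N\theta))\varphi$ by at most $C\ell$ in sup norm. By (3),

$$\eta\big(\sigma(N\theta')-\sigma(N\theta)\big)\big(\zeta(\theta')-\zeta(\theta)\big)\le C\ell\big(\ell+\Lambda(\theta')-\Lambda(\theta)\big). \tag{9}$$

**Step 2: Summing the constraints.** Write $\Lambda(I)$ for the increase of $\Lambda$ within an interval $I$. For $0\le j<N$, let

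$$I_j=\Big(\frac jN,\frac{j+1}N\Big),\qquad J_j=\Big(\frac jN,\frac jN+\ell\Big)\cap(0,1).$$

Choose $j_0\in\{0,\dots,m-1\}$ such that $\sum_{j\equiv j_0\ (\mathrm{mod}\ m)}\Lambda(I_j)\le C/m$. From now on we use only indices in this residue class.

Pick $x_j^+,x_j^-\in I_j\cap G$ with $\sigma(Nx_j^\pm)=\pm1$. By (3), $|\zeta(x_j^+)-\zeta(x_j^-)|\le\Lambda(I_j)$. Applying (9) to $(x_j^-,x_{j+m}^+)$ bounds the increment of $\zeta$ from above. Applying it to $(x_j^+,x_{j+m}^-)$ bounds the increment from below. Together these give

$$|\zeta(x_{j+m}^+)-\zeta(x_j^+)|\le\frac{C\ell}{\eta}\big(\ell+\Lambda(J_j)\big)+\Lambda(I_j)+\Lambda(I_{j+m}).$$

There are at most $N/m\le2/\ell$ such increments, and each point lies in at most two of the $J_j$. Hence every $\zeta(x_j^+)$ is within $C(\ell/\eta+1/m)$ of $a=\zeta(x_{j_0}^+)$.

For $b\in J_j$ we have $|\zeta(b)-\zeta(x_j^+)|\le\Lambda(J_j)$. The $J_j$ cover $(0,1)$ except for an interval of length less than $\ell$, on which $|\zeta-a|\le C$. Therefore

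$$\int_0^1|\zeta-a|\le C\Big(\frac\ell\eta+\frac1m+\ell\Big)=O\big(N^{-(1-\gamma)/2}\big),$$

which proves (8). ∎

### A.9 Proof of Lemma 7

**Step 1: A spanning property.** Fix $\varphi\in\Phi$, $\delta>0$ and a compact interval $J\subset(0,1)$. Let $\mathcal U$ consist of the priors for which, at every $w\in J$, the function $\varphi$ has sup-distance less than $\delta$ from the span of $\{f_\theta:\theta\in\Theta(w)\}$.

Any $\theta\in\Theta(w_0)$ extends to a continuous path $\theta[w]\in\Theta(w)$, obtained by moving toward the vertex of value 0 or of value 1. Along such paths, an approximating linear combination remains one under small changes of $(f,w)$. By compactness, $\mathcal U$ is open.

To prove density, let $x(\theta)$ be the probability of some fixed value in $V\setminus\{0,1\}$. This function is non-constant on $\Theta(w)$ for every $w\in(0,1)$. Take a polynomial prior $f^0$, an integer $D>\max\{\deg f^0,\deg\varphi\}$, and for small $\varepsilon>0$ let

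$$f\ \propto\ f^0+\varepsilon\sum_ix(\theta_i)^D\varphi(\theta_{-i}).$$

Along a segment in $\Theta(w)$ on which $x$ varies, $f_\theta$ is a polynomial of degree $D$ in the segment parameter. Its leading coefficient is a non-zero multiple of $\varphi$. A finite difference of order $D$ therefore puts $\varphi$ in the span, and $f\in\mathcal U$.

**Step 2: Payments.** By a countable intersection, a generic prior belongs to all the sets $\mathcal U$. Take such a prior and an efficient equilibrium. Fix $\varphi\in\Phi$ and $\delta>0$, and put $\zeta(b)=\langle Z_b,\varphi\rangle$.

Around any $w_0\in(0,1)$ there is an interval $I$ on which $\|\varphi-\sum_la_lf_{\theta_l[w]}\|_\infty<\delta$, for finitely many paths $\theta_l[\cdot]$ and constants $a_l$. Take $w<w'$ in $G\cap I$. Apply (4) to $\theta_l[w]$ and to $\theta_l[w']$. Together with (3) and uniform continuity of $f$, this gives

$$|\langle Z_{w'}-Z_w,f_{\theta_l[w]}\rangle|\le C(w'-w)^2+o(1)\big(\Lambda(w')-\Lambda(w)\big),$$

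uniformly as $w'-w\to0$. Hence

$$|\zeta(w')-\zeta(w)|\le C'(w'-w)^2+(\delta+o(1))\big(\Lambda(w')-\Lambda(w)\big).$$

Summing over arbitrarily fine partitions with points in $G$ yields $|\zeta(w')-\zeta(w)|\le\delta(\Lambda(w')-\Lambda(w))$ on $G\cap I$. By compactness this extends to all $w<w'$ in $G$. Since $\delta$ is arbitrary, $\zeta$ is constant on $G$. ∎

### A.10 Proof of Lemma 8

The functions $h_0$ and $h_1$ are uniform limits of symmetric polynomials. Thus $\langle Z_b,h_0\rangle$ and $\langle Z_b,h_1\rangle$ are constant on a set $G'\subset G$ of full measure.

Fix $w\in G'$, and consider the misspecified type who has value 1 with probability $w$ and value 0 otherwise. Up to a constant, her payoff from $b\in G'$ is

$$\int_{\bar y<b}\big[w(1-\bar y)h_1-(1-w)\bar y\,h_0\big]\,dy .$$

This expression is continuous in $b$, so $b=w$ maximizes it on all of $(0,1)$.

The functions $H_v(b)=\int_{\bar y<b}h_v$ are Lipschitz. If both are differentiable at $w$, the first-order condition is

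$$w(1-w)\big(H_1'(w)-H_0'(w)\big)=0 .$$

This holds for almost every $w$, so $H_1=H_0$. Hence $\int\bar y\,h_1=\int\bar y\,h_0$, which is (5). ∎
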